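# PAC-Bayesian Learning and Losses of Several Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAC-Bayesian approach to *Domain Adaptation* (DA), one posterior votes on both a source and a target example, and the loss is a nonlinear function of these two votes [1]. The bound stated in [1] rescales this function into $[0,1]$, then handles it like an ordinary loss. We ask which functions of $k$ votes can be handled in this way, and by what factor the Kullback-Leibler term must then be multiplied. Our answer has three parts. (a) A multiplier independent of the sample size $m$ exists if and only if the function is Lipschitz for the binary Kullback-Leibler divergence. (b) If the Lipschitz constant is $\kappa\ge1$, a multiplier of order $\kappa\min\{k,\ln(2k)\ln(2m)\}$ suffices. (c) Both terms of this minimum are needed, already for linear classifiers. When $\ln(2k)\le\sqrt m$, our bounds match up to a constant, except for a factor of at most $\ln\ln m$ in the range $\ln m<k<\ln^2m$. As consequences, we obtain the sharp logarithmic factors for $\ell_\infty$-Lipschitz losses of linear predictors, we show that the DA bound of [1] fails as stated, and we determine the price of repairing it.

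## Preliminaries

**Domain Adaptation.** Consider a posterior $\rho$ on binary classifiers, a labeled source example $(\mathbf x^s,y^s)$ and an unlabeled target example $\mathbf x^t$. Let $p$ be the $\rho$-mass of the classifiers that err on the source example, and $q$ the mass of those that predict $-1$ on the target example. The *expected adaptation loss* of Germain et al. [1, Eq. (4)] adds the domain disagreement to the source Gibbs risk. It equals
$$B=\mathbf E\,b(p,q),\qquad b(p,q)=p-2p(1-p)+2q(1-q)\in[-\tfrac18,\tfrac32].$$
(The Gaussian closed form in [1] exchanges the two disagreement terms. We follow their definition, which agrees with their gradient.)

Theorem 2 of [1] asserts a PAC-Bayesian bound for $\frac12B+\frac14$, with the Kullback-Leibler term doubled. This rescaling does send $b$ into $[0,1]$. However, the indicated argument draws two classifiers and needs the loss of *each pair* to lie in $[0,1]$. Even after symmetrizing the pair, the rescaled loss reaches $5/4$. This raises our question: when is it enough to control the loss as a function of the votes?

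**PAC-Bayesian Learning of Votes.** Let $P$ be a distribution on a set $\mathcal Z$, let $S=(z_1,\dots,z_m)\sim P^m$, and let $\pi$ be a prior on a set $\mathcal H$ of functions $h:\mathcal Z\to\{0,1\}^k$. The *votes* of $\rho$ on $z$ are $W_\rho(z)=\mathbf E_{h\sim\rho}h(z)\in[0,1]^k$. For $\phi:[0,1]^k\to[0,1]$, we write
$$R_P^\phi(\rho)=\mathbf E_{z\sim P}\,\phi(W_\rho(z)),\qquad R_S^\phi(\rho)=\frac1m\sum_{i=1}^m\phi(W_\rho(z_i)).$$
The adaptation loss has $k=2$. Several domains, classes or views give larger $k$. We denote by $\mathrm{kl}$ the divergence between Bernoulli laws, and by $C,c$ positive absolute constants that may change between occurrences. We leave measurability aside: for standard Borel $\mathcal H$, countably many posteriors suffice.

**Theorem 1** (see [2]). *If $k=1$ and $\phi(q)=q$, then with probability at least $1-\delta$, every $\rho$ satisfies*
$$m\,\mathrm{kl}\big(R_S^\phi(\rho)\,\|\,R_P^\phi(\rho)\big)\le \mathrm{KL}(\rho\|\pi)+\ln\tfrac{2m}\delta .$$

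Applied to $\rho^{\otimes N}$, this theorem covers the expectation of any $[0,1]$-valued function of $N$ independent voters, with multiplier $N$ in front of $\mathrm{KL}(\rho\|\pi)$ [3, 4]. Such losses are polynomials. Other losses have been studied individually, by approximation. For the margin loss of one vote, sampling voters goes back to [5], and Larsen and Schalburg [6] obtained the tight bound. The square of one vote is the subject of restricted isometry estimates [7, 8].

**Linear Classifiers.** Here an example is a tuple $z=(\mathbf x_1,\dots,\mathbf x_k)$ of unit vectors of $\mathbb R^d$, with labels absorbed as signs. We take $h_{\mathbf v}(z)_l=I(\mathbf v\cdot\mathbf x_l\le0)$, the prior $\mathcal N(\mathbf 0,I)$ and the posteriors $\rho_{\mathbf w}=\mathcal N(\mathbf w,I)$ [9]. The votes are then $\Phi(\mathbf w\cdot\mathbf x_l)$, where $\Phi$ is the Gaussian upper tail, and $\mathrm{KL}(\rho_{\mathbf w}\|\pi)=\frac12\|\mathbf w\|^2$. For $f:\mathbb R^k\to[0,1]$, let $R_P^f(\mathbf w)$ and $R_S^f(\mathbf w)$ be the true and empirical means of $f(\mathbf w\cdot\mathbf x_1,\dots,\mathbf w\cdot\mathbf x_k)$.

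For $\ell_\infty$-Lipschitz $f$, the best bounds we know on the ball $\|\mathbf w\|\le r$ have the form $|R_S^f-R_P^f|\lesssim r\sqrt{\Lambda/m}$. Vector contraction gives $\Lambda=k$ [10], and covering arguments give $\Lambda=\ln^3(km)$ [11].

## PAC-Bayesian Learning of Losses of Several Votes

**A Bound for Any Posterior.** Put $D(q\|p)=\max_l\mathrm{kl}(q_l\|p_l)$. We say that $\phi$ is *$\kappa$-Lipschitz for* $\mathrm{kl}$ if
$$\mathrm{kl}\big(\phi(q)\,\|\,\phi(p)\big)\le\kappa\,D(q\|p)\qquad\text{for all }p,q\in[0,1]^k. \tag{1}$$
We also set
$$\Lambda=\min\{k,\ \ln(2k)\ln(2m)\}.$$

**Theorem 2.** *Let $\phi$ satisfy (1) with $\kappa\ge1$. For any $P$, $\mathcal H$, $\pi$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $\rho$ satisfies*
$$m\,\mathrm{kl}\big(R_S^\phi(\rho)\,\|\,R_P^\phi(\rho)\big)\le C\Big[\kappa\Lambda\,\mathrm{KL}(\rho\|\pi)+\ln\tfrac{2m}\delta\Big].$$

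The proof occupies the last section. It treats each example separately, so $\phi$ may also depend on $z$.

Condition (1) is preserved by maxima, minima and convex combinations. For instance, the worst disagreement $\max_l2q_l(1-q_l)$ over $k$ target views has $\kappa\le2$ for every $k$, although no fixed number of sampled voters represents it when $k\ge2$.

**Specialization to Linear Classifiers.** Define
$$\gamma(f)=\sup_{\mathbf a\ne\mathbf b}\frac{\mathrm{kl}(f(\mathbf a)\|f(\mathbf b))}{\frac12\|\mathbf a-\mathbf b\|_\infty^2}.$$

**Corollary 1.** *If $\gamma(f)<\infty$, then with probability at least $1-\delta$, every $\mathbf w\in\mathbb R^d$ satisfies*
$$m\,\mathrm{kl}\big(R_S^f(\mathbf w)\,\|\,R_P^f(\mathbf w)\big)\le C\Big[\gamma(f)\Lambda\|\mathbf w\|^2+\ln\tfrac{2m}\delta\Big].$$

*Proof.* We may assume $\gamma(f)>0$. Let $\phi_\varepsilon(q)=f\big(\sqrt{2\pi}(\frac12\mathbf 1-q)/\varepsilon\big)$. By Pinsker's inequality, (1) holds with $\kappa=2\gamma(f)/\varepsilon^2$, which exceeds $1$ for small $\varepsilon$. Apply Theorem 2 to the posteriors $\rho_{\varepsilon\mathbf w}$, along a sequence $\varepsilon\to0$. With probability at least $1-\delta$, infinitely many of these bounds hold. Since $f$ is continuous, the two risks converge to $R^f_S(\mathbf w)$ and $R_P^f(\mathbf w)$. We conclude by lower semicontinuity of $\mathrm{kl}$. ∎

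In particular, if $f$ is $L$-Lipschitz for $\ell_\infty$, applying the corollary to $(1+2f)/4$ gives
$$|R_S^f(\mathbf w)-R_P^f(\mathbf w)|\le C\sqrt{\frac{L^2\Lambda\|\mathbf w\|^2+\ln(2m/\delta)}m}. \tag{2}$$
This replaces the factor $\ln^3(km)$ by $\ln(2k)\ln(2m)$.

**Lower Bounds.** Call $\beta>0$ *admissible for $\phi$* if there is a sequence $\varepsilon_m=o(m)$ with the following property. For all $m$, $P$, $\mathcal H$ and $\pi$, with probability at least $1/2$, every $\rho$ satisfies $m\,\mathrm{kl}(R_S^\phi\|R_P^\phi)\le\beta\,\mathrm{KL}(\rho\|\pi)+\varepsilon_m$. Admissibility for $f$ is defined likewise, for linear classifiers in all dimensions.

**Theorem 3.** *If $\beta$ is admissible for $\phi$, then (1) holds with $\kappa=k\beta$. If $\beta$ is admissible for $f$, then $\beta\ge\gamma(f)$.*

*Proof.* Let $P$ be uniform on $n$ points, and fix $p,q$. Under the prior, let the bits $h(i)_l$ be independent with means $p_l$. Form the posterior by changing these means to $q_l$ at the sampled points. Then
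$$R_S^\phi=\phi(q),\qquad |R_P^\phi-\phi(p)|\le m/n,\qquad \mathrm{KL}(\rho\|\pi)\le mkD(q\|p).$$
Letting $n\to\infty$ and then $m\to\infty$ proves the first claim.

For the second, fix $\mathbf a\neq\mathbf b$ and $\alpha\in(0,1)$. Put $s=\|\mathbf a-\mathbf b\|_\infty$ and $\theta_l=(a_l-b_l)/s$. With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_n,\mathbf e'_1,\dots,\mathbf e'_k$, the $i$-th point consists of
$$\mathbf x_{i,l}=\alpha\mathbf e'_l+\sqrt{1-\alpha^2}\Big(\theta_l\mathbf e_i+\sqrt{1-\theta_l^2}\,\mathbf e_0\Big),\qquad l\le k.$$
The vector $\mathbf w=\alpha^{-1}\sum_lb_l\mathbf e_l'+s(1-\alpha^2)^{-1/2}\sum_{i\text{ sampled}}\mathbf e_i$ has margins $\mathbf a$ on the sample and $\mathbf b$ elsewhere. Moreover, $\|\mathbf w\|^2\le\|\mathbf b\|_2^2/\alpha^2+ms^2/(1-\alpha^2)$. Let $n\to\infty$, then $m\to\infty$, then $\alpha\to0$. ∎

Thus the best multiplier for $f$ lies between $\gamma(f)$ and $Ck\gamma(f)$. One might expect the lower value to be right, since $\gamma(f)$ already allows all $k$ margins to move together. The next theorem shows otherwise, by letting different margins overfit at different scales.

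**Theorem 4.** *Let $J,r\ge1$ be integers with $Jr\le k$. There is an $\ell_\infty$-Lipschitz function $f:\mathbb R^k\to[\frac14,\frac34]$, with Lipschitz constant at most $1$ and $\gamma(f)\le11$, that has the following property. Whenever the integer $n\ge1$ satisfies $16^Jn\ln(2r)\le m$, there is a distribution for which, with probability at least $1-e^{-cn}$, some $\mathbf w$ has $\|\mathbf w\|^2=Jn$ and*
$$R_P^f(\mathbf w)-R_S^f(\mathbf w)\ge c\sqrt{J\ln(2r)\,\|\mathbf w\|^2/m}.$$

*Proof.* Use $Jr$ margins, indexed by $(j,l)$ with $1\le j\le J$ and $1\le l\le r$, and ignore the others. Let $\mathcal V$ be the set of vectors having, in each group $j$, exactly one nonzero entry, equal to $\pm4^{-j}$. On $\mathcal V$, put $f(\mathbf a)=\frac12+\frac14\sum_{j,l}a_{j,l}$.

If two elements of $\mathcal V$ first differ in group $j$, their $\ell_\infty$ distance is at least $4^{-j}$, while $f$ changes by at most $\frac234^{-j}$. Hence $f$ has a $1$-Lipschitz extension, which we clip to $[\frac14,\frac34]$. The inequality $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$ gives $\gamma(f)\le11$.

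Take orthonormal vectors $\mathbf e_{j,u,l}$ with $1\le u\le n_j=16^jn$. An example draws independent uniform indices $u_j\le n_j$ and signs $\epsilon_{j,l}$, and sets $\mathbf x_{j,l}=\epsilon_{j,l}\mathbf e_{j,u_j,l}$. Let $s_{j,u,l}$ be the sum of the signs $\epsilon_{j,l}$ over the sampled examples with $u_j=u$.

For each $(j,u)$, select an index $l$ maximizing $|s_{j,u,l}|$. Give that coordinate of $\mathbf w$ magnitude $4^{-j}$ and the sign opposite to $s_{j,u,l}$, and set the other coordinates to zero. All margin vectors then lie in $\mathcal V$, and
$$\|\mathbf w\|^2=Jn,\qquad R_P^f=\tfrac12,\qquad R_S^f=\tfrac12-\frac{\Gamma}{4m},\qquad \Gamma=\sum_{j,u}4^{-j}\max_l|s_{j,u,l}|.$$

The maximum modulus of $r$ independent sums of $N$ signs has mean at least $c\min\{N,\sqrt{N\ln(2r)}\}$. Here $N$ is binomial with mean $m/n_j\ge\ln(2r)$, and exceeds half its mean with probability at least $c$. Therefore $\mathbf E\Gamma\ge cJ\sqrt{mn\ln(2r)}$. Changing one example changes $\Gamma$ by at most $2/3$, so McDiarmid's inequality concludes. ∎

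By Pinsker's inequality, this loss requires a multiplier of at least $cJ\ln(2r)$. The same holds in Theorem 2: composing $f$ with $\Phi^{-1}$, clipped to $[-1,1]$, gives a function that satisfies (1) with an absolute constant. Two choices of parameters are of interest.

- With $J=k$, $r=1$ and $n$ proportional to $m$, we get a fixed loss whose admissible multipliers are all at least $ck$.
- For large $m$ and $\ln(2k)\le\sqrt m$, take $J=\min\{k,\lfloor\frac14\log_{16}m\rfloor\}$, $r=\lfloor k/J\rfloor$ and $n=\lfloor m^{1/4}\rfloor$. The confidence term is then negligible. We have $J\ln(2r)\ge c\Lambda$ if $k\le\ln m$ or $k\ge\ln^2m$, and $J\ln(2r)\ge c\Lambda/\ln\ln m$ in between.

This establishes the announced sharpness of Theorem 2, Corollary 1 and Inequality (2).

**Back to the Adaptation Loss.** The function $u=(8b+1)/13$ has range exactly $[0,1]$. For $0<\eta\le\frac14$, let $\phi_\eta=\eta+(1-2\eta)u$.

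**Corollary 2.** *No multiplier is admissible for $\frac12b+\frac14$, even for linear classifiers. In particular, Theorem 2 of [1] is false as stated. The best multiplier for $\phi_\eta$ is $\Theta(\ln(1/\eta))$, both for arbitrary posteriors and for linear classifiers.*

*Proof.* We have
$$1-(\tfrac12b+\tfrac14)=\tfrac12(1-p)(1+2p)+(q-\tfrac12)^2 .$$
Compare the margins $(-s,1)$ and $(-s,0)$ as $s\to\infty$. The right-hand side tends to a positive constant at the first and to zero at the second. Hence $\gamma=\infty$, and Theorem 3 applies. The source vector is constant in that construction, so source and target are independent, as [1] requires.

Next,
$$13u=(4p-1)^2+16q(1-q),\qquad 13(1-u)=8(1-p)(1+2p)+4(2q-1)^2 .$$
Thus $\sqrt{\phi_\eta}$ and $\sqrt{1-\phi_\eta}$ are $C$-Lipschitz functions of $(\sqrt p,\sqrt{1-p},\sqrt q,\sqrt{1-q})$. The squared Hellinger distance is at most $\mathrm{kl}$. For arguments in $[\eta,1-\eta]$, it is also at least $c\,\mathrm{kl}/\ln(1/\eta)$. So (1) holds with $\kappa=C\ln(1/\eta)$.

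Conversely, send the target margin to $+\infty$ and compare $p=\frac12$ with $p=\frac14$. This gives $\gamma\ge c\,\mathrm{kl}\big(\eta+\frac{1-2\eta}{13}\,\|\,\eta\big)\ge c\ln(1/\eta)$. ∎

The failure occurs near the largest value of the loss, and the argument of [1] is valid for $(2B+1)/5$. The gain from $\phi_\eta$ is at the other end. It gives a fast rate near the minimum $B=-\frac18$, at a logarithmic price.

## Proof of the PAC-Bayesian Bound

We describe a random posterior progressively, with a single entropy budget for all scales. Level sets of the loss were used by Haviv and Regev [7], and Burstein, Iosevich and Krause [8] share one relative-entropy potential among the levels. Our partitions solve a deterministic information bottleneck problem [12]. To control rare joint values of several votes, the potential involves polls of voters of all sizes. The partitions then indicate when each vote can be linearized.

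**Tools.** Let
$$\mathrm{pl}(a\|b)=a\ln\tfrac ab-a+b=\sup_\theta\{\theta a-(e^\theta-1)b\}.$$
Then $(\sqrt a-\sqrt b)^2\le\mathrm{pl}(a\|b)\le(a-b)^2/b$ and $\mathrm{kl}(a\|b)=\mathrm{pl}(a\|b)+\mathrm{pl}(1-a\|1-b)$. It suffices to prove Theorem 2 with $\mathrm{pl}$ in its conclusion, under the hypothesis
$$\mathrm{pl}(\phi(q)\|\phi(p))\le\kappa D(q\|p), \tag{3}$$
and to apply the result to $\phi$ and $1-\phi$. We put $\lambda=\kappa\ln(2k)\le C\kappa\Lambda$.

To a vote vector $W$ we associate $V=(W,\mathbf 1-W)\in[0,1]^{2k}$. Comparing $W$ and $W'$ with their midpoint in (3), and bounding $\mathrm{kl}$ by $\chi^2$, we get
$$\big(\sqrt{\phi(W)}-\sqrt{\phi(W')}\big)^2\le8\kappa\max_{l\le2k}\big(\sqrt{V_l}-\sqrt{V'_l}\big)^2. \tag{4}$$

We use three known results.

- *Change of measure.* We have $\mathbf E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^F$. Consequently, if $g$ is a standard Gaussian vector and $Z$ is a function of a discrete variable of entropy $H$, then $\mathbf E\langle g,Z\rangle\le\sqrt{2H\,\mathbf E\|Z\|^2}$, whatever their joint law.
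- *Transportation* [13]. If $\xi$ has relative entropy $\Delta<\infty$ with respect to the standard Gaussian law, the Knothe map sends it to a standard Gaussian $\tilde\xi$ with $\mathbf E\|\xi-\tilde\xi\|^2\le2\Delta$.
- *Comparison.* For a centered Gaussian process $G$ on a finite set and a law $\mu$, let $\mathcal W(G)$ be the supremum of $\mathbf EG(t)$ over all couplings of $G$ with $t\sim\mu$ (see [14, 15]). Increasing the variances of all increments does not decrease $\mathcal W(G)$. Indeed, Kantorovich duality gives $\mathcal W(G)=\inf_a\{\mathbf E\max_t(G(t)-a_t)+\sum_t\mu(t)a_t\}$, and the Sudakov-Fernique inequality allows arbitrary common means [16].

**Describing a Random Posterior.** Until Lemma 5, $t$ has a law $\mu$ with finite support $\Omega$, and the posteriors $\rho_t$ satisfy $K=\mathbf E\,\mathrm{KL}(\rho_t\|\pi)<\infty$. A *poll of size $N$* is a function $F(t)=\rho_t^{\otimes N}(E)$, where $E\subseteq\mathcal H^N$. A function $F:\Omega\to[0,1]$ is *$n$-concentrated on $A\subseteq\Omega$* if, for every nonempty $A'\subseteq A$,
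$$n\,\mathrm{kl}\big(\mathbf E[F|A']\,\|\,\mathbf E[F|A]\big)\le\ln\frac e{\mu(A'|A)} .$$

**Lemma 1.** *There are successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\Omega$, with entropies $H_j$, such that $\sum_j4^{-j}H_j\le4K$. On every atom of $\mathcal A_j$, polls of size $1$ are $4^j$-concentrated, and polls of size $4^i$ with $i\le j$ are $2^{j-i}$-concentrated.*

*Proof.* Given $t$, draw $h_1,h_2,\dots$ independently from $\rho_t$. For a partition $\mathcal A$, consider the normalized mutual information
$$I_N(\mathcal A)=\tfrac1NI(t;h_1,\dots,h_N\mid\mathcal A).$$
It is nonincreasing under refinement. It is also nonincreasing in $N$, because conditional independence and exchangeability give
$$I(t;h_{s+1}\mid h_1,\dots,h_s,\mathcal A)\le I(t,h_1;h_{s+1}\mid h_2,\dots,h_s,\mathcal A)=I(t;h_s\mid h_1,\dots,h_{s-1},\mathcal A).$$
Since $I(t;h_1)\le K$, the potential
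$$U_j(\mathcal A)=I_1(\mathcal A)+\sum_{r\ge0}2^{-r}I_{4^{\max(j-r,0)}}(\mathcal A)$$
lies in $[0,3K]$. It is nonincreasing both in $j$ and under refinement.

Start from $\mathcal A_{-1}=\{\Omega\}$, and let $\mathcal A_j$ minimize $H(\mathcal A)+4^jU_j(\mathcal A)$ among the refinements of $\mathcal A_{j-1}$. Comparison with $\mathcal A_{j-1}$ gives
$$4^{-j}(H_j-H_{j-1})\le U_{j-1}(\mathcal A_{j-1})-U_j(\mathcal A_j).$$
Summing, we obtain $\sum_j4^{-j}H_j=\frac43\sum_j4^{-j}(H_j-H_{j-1})\le4K$.

Now split an atom $A$ of $\mathcal A_j$ into $A'$ and $A\setminus A'$. The entropy increases by at most $\mu(A')\ln(e/\mu(A'|A))$. The quantity $NI_N$ decreases by at least
$$\mu(A')\,\mathrm{KL}\big(\mathbf E[\rho_t^{\otimes N}|A']\,\big\|\,\mathbf E[\rho_t^{\otimes N}|A]\big).$$
In $4^jU_j$, the term $I_1$ has weight at least $4^j$, and $4^iI_{4^i}$ has weight at least $2^{j-i}$. Minimality and data processing finish the proof. ∎

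Let $F$ be $n$-concentrated on $A$, with mean $f$ on $A$. Applying the definition to the upper and lower tails gives
$$\mu\big(\mathrm{kl}(F\|f)\ge u/n\mid A\big)\le2e^{1-u},\qquad\text{hence}\qquad \operatorname{Var}(F|A)\le\frac{C(f+1/n)}n. \tag{5}$$
The second bound uses $|F-f|\le\sqrt{2f\,\mathrm{kl}(F\|f)}+2\,\mathrm{kl}(F\|f)$. Furthermore, if $\mathbf E[F|A']\ge f+\varepsilon$ with $\varepsilon>0$, then
$$\mu(A'|A)\le e^2\,(f/\varepsilon)\,e^{-n\varepsilon^2}. \tag{6}$$
For $n\varepsilon<2$, this follows from Markov's inequality. For $n\varepsilon\ge2$, average the two lower bounds $2\varepsilon^2$ and $\varepsilon\max\{0,\ln(\varepsilon/(ef))\}$ on $\mathrm{kl}(f+\varepsilon\|f)$.

Stopping times below refer to the filtration $(\mathcal A_j)$. *Any term involving an infinite stopping time is set to zero.*

**Lemma 2.** *For every poll $F$ of size $4^i$, there is a stopping time $\sigma\ge i$ that is finite on $\{F\ge\frac12\}$. It satisfies $\mathbf E[F|\mathcal A_\sigma]\ge\frac14$ when finite, and*
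$$\mathbf E[4^{\sigma-i}\mid\mathcal A_i]\le C\,\mathbf E[F|\mathcal A_i].$$

*Proof.* Put $f_j=\mathbf E[F|\mathcal A_j]$ and $\theta_r=\frac12-\frac142^{-r/4}$. Let $\sigma$ be the first $j\ge i$ with $f_j\ge\theta_{j-i}$. Concentration applied to singletons shows that $f_j\to F$. As $\Omega$ is finite, $f_j=F$ for large $j$, so $\sigma$ is finite when $F\ge\frac12$.

We have $I(\sigma=i)\le4f_i$. If $\sigma=i+r+1$, then $f_{i+r+1}-f_{i+r}\ge\theta_{r+1}-\theta_r=c2^{-r/4}$. By (6) with $n=2^r$, this event has probability at most $C2^{r/4}e^{-c2^{r/2}}f_i$ given $\mathcal A_i$. Multiply by $4^{r+1}$ and sum over $r$. ∎

**Detecting the Level of the Loss.** Fix an example $z$, and write $W=W_{\rho_t}(z)$ and $X=\phi(W)$. The letters $x$ and $y$ now range over $\{1,\frac12,\frac14,\dots\}$. Let $j(x)$ be the least integer with $4^{j(x)}\ge48\lambda/x$.

**Lemma 3.** *There are stopping times $\sigma_x\ge j(x)$, finite when $X>x/2$, such that*
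$$\mathbf E\sum_xx\,4^{\sigma_x-j(x)}\le C\,\mathbf EX .$$
*In particular, $\mathbf E\sum_xx\,I(\sigma_x<\infty)\le C\,\mathbf EX$ and $\mathbf E\sum_xx^24^{\sigma_x}\le C\lambda\,\mathbf EX$.*

*Proof.* Let $\widehat W$ be the average of $h(z)$ over $4^{j(x)}$ draws from $\rho_t$, and let $F_x$ be the probability that $\phi(\widehat W)\ge x/4$. Chernoff's bound, a union bound and (3) give
$$\Pr\big(\mathrm{pl}(\phi(\widehat W)\|X)\ge ux\big)\le(2k)^{1-48u}.$$

If $X>x/2$ and $\phi(\widehat W)<x/4$, the divergence is at least $x/24$. Hence $F_x\ge\frac12$ when $X>x/2$.

If instead $s=\ln(x/(4eX))\ge1$ and $\phi(\widehat W)\ge x/4$, the divergence is at least $sx/4$. Hence $F_x\le(2k)^{1-12s}\le e^{-2s}$.

In all cases $F_x\le C\min(1,X/x)^2$, so $\sum_xxF_x\le CX$. Apply Lemma 2 to each $F_x$. ∎

**Bounding the Gaussian Average.** Fix examples $z_1,\dots,z_m$. Let $\mathbf X(t)=(\phi(W_{\rho_t}(z_i)))_{i\le m}$, and let $M=\mathbf E\sum_i\mathbf X_i$.

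**Lemma 4.** *For any coupling of $t$ with a standard Gaussian vector $g\in\mathbb R^m$,*
$$|\mathbf E\langle g,\mathbf X(t)\rangle|\le C\sqrt{\kappa\Lambda KM}+C .$$

*Proof.* By symmetry we may drop the absolute value. We treat the two terms of $\Lambda$ in turn, omitting the index of the example when possible.

*The term $\ln(2k)\ln(2m)$.* Put
$$Y_j=\sum_{x:\,\sigma_x\le j}\big(\min(X,x)-\min(X,x/2)\big).$$
Lemma 3 gives $\mathbf E(X-Y_j)^2\le C\lambda4^{-j}\mathbf EX$.

On an atom of $\mathcal A_j$, the variable $Y_j$ is a $2\sqrt{x^*}$-Lipschitz function of $\sqrt X$, where $x^*=\max\{x:\sigma_x\le j\}$, or $x^*=0$ if this set is empty. Let $w=\mathbf E[W|\mathcal A_j]$. By (3), (5) and a union bound,
$$\mathbf E\big[(\sqrt X-\sqrt{\phi(w)})^2\mid\mathcal A_j\big]\le C\lambda4^{-j}.$$
Since $\mathbf Ex^*\le C\,\mathbf EX$, it follows that
$$\mathbf E\big(X-\mathbf E[Y_j|\mathcal A_j]\big)^2\le C\lambda4^{-j}\,\mathbf EX. \tag{7}$$
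This also holds for $j=-1$, where $Y_{-1}=0$.

The increments $Z_j=\mathbf E[Y_j|\mathcal A_j]-\mathbf E[Y_{j-1}|\mathcal A_{j-1}]$ are $\mathcal A_j$-measurable, and they vanish when $4^j<48\lambda$. By (7), the vector of these increments over the examples satisfies $\mathbf E\|Z_j\|^2\le C\lambda4^{-j}M$.

Stop at the first $j\ge0$ with $4^j\ge\lambda m^2$. By (7) and Cauchy-Schwarz, the remainder contributes at most $C$. The $O(\ln(2m))$ nonzero increments contribute at most
$$\sum_j\sqrt{2H_j\,\mathbf E\|Z_j\|^2}\le C\sqrt{\lambda M}\sum_j\sqrt{4^{-j}H_j}\le C\sqrt{\lambda MK\ln(2m)}.$$

*The term $k$.* We dominate $\langle g,\mathbf X(t)\rangle$ by another Gaussian process. Write $v_{l,j}=\mathbf E[V_l|\mathcal A_j]$. A *feature* consists of an example, a stopping time $\sigma$ and a value of one of two kinds:

- a *constant* $a$, whose *cost* is $\mathbf E[4^\sigma a^2]$;
- a *linear* value $a\,(V_l-v_{l,\sigma})/\sqrt{v_{l,\sigma}+4^{-\sigma}}$, whose cost is $\mathbf E[a^2I(\sigma<\infty)]$.

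Here the *amplitude* $a$ is deterministic. Given finitely many features, attach an independent standard Gaussian to each triple (feature, stage $j$, atom of $\mathcal A_j$). Let $G(t)$ be the sum, over the features with $\sigma(t)<\infty$, of the value times the Gaussian attached to stage $\sigma(t)$ and to the atom containing $t$.

*Step 1: if the total cost is $\Sigma$, then $\mathcal W(G)\le C\sqrt{K\Sigma}$.* Fix a coupling, and write $G(t)=\sum_j\langle\xi_j,u_j\rangle$. Here $\xi_j$ collects the Gaussians of the atom of $\mathcal A_j$ containing $t$, and $u_j$ collects the values of the features that stop at $j$. By (5), $\sum_j4^j\mathbf E\|u_j\|^2\le C\Sigma$.

Let $\mathcal G_j$ be generated by $\mathcal A_j$ and $\xi_0,\dots,\xi_{j-1}$. Given an atom $A$ of $\mathcal A_j$, the vector $(\xi_0,\dots,\xi_j)$ is a standard Gaussian conditioned on an event of probability $\mu(A)$. By the chain rule, the law of $\xi_j$ given $\mathcal G_j$ therefore has average relative entropy at most $H_j$ with respect to the standard Gaussian law.

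Conditional transportation gives a $\mathcal G_{j+1}$-measurable vector $\tilde\xi_j$, standard Gaussian given $\mathcal G_j$, with $\mathbf E\|\xi_j-\tilde\xi_j\|^2\le2H_j$. By Cauchy-Schwarz and Lemma 1,
$$\mathbf E\sum_j\langle\xi_j-\tilde\xi_j,u_j\rangle\le C\sqrt{K\Sigma}.$$

For $h\in\mathcal H$, define $u_j^h$ by replacing each $V_l$ in $u_j$ with the corresponding bit of $(h(z),\mathbf 1-h(z))$. This vector is $\mathcal A_j$-measurable, and $u_j=\mathbf E_{h\sim\rho_t}u_j^h$. Given $\mathcal A_j$, the bit has variance at most $v_{l,j}$ when $h\sim\rho_t$. Hence $\mathbf E\,\mathbf E_{h\sim\rho_t}\sum_j\|u^h_j\|^2\le\Sigma$.

For each fixed $h$ and $\theta>0$,
$$\mathbf E\exp\Big(\theta\sum_j\langle\tilde\xi_j,u_j^h\rangle-\frac{\theta^2}2\sum_j\|u_j^h\|^2\Big)=1 .$$
Changing measure from $\pi$ to $\rho_t$ and optimizing $\theta$ gives $\mathbf E\sum_j\langle\tilde\xi_j,u_j\rangle\le\sqrt{2K\Sigma}$. This proves Step 1.

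*Step 2: choice of the features.* For each example, each $x$ and each $s$, we use the following features on the event $\{\sigma_x=s\}$. Elsewhere their stopping times are infinite.

1. At stage $s$, the constant $x$.
2. At stage $s$, for every $l\le2k$, the linear feature of amplitude $\sqrt{\kappa x}$.
3. For every $l$ and every $y<(v_{l,s}+4^{-s})/8$, the constant $\sqrt{\kappa xy}$ and the linear feature of amplitude $\sqrt{\kappa x}$, both at the stopping time $\sigma'$ defined next.

Let $i$ be the least integer with $i\ge s$ and $4^iy\ge32$. Let $\widehat V_l$ be the empirical vote of $4^i$ draws, and let $F_y$ be the probability that $\widehat V_l\in[y/4,2y]$. We take for $\sigma'$ the stopping time that Lemma 2 associates with $F_y$.

The inequalities of Markov and Chebyshev give
$$F_y\ge\tfrac12\ \text{ if }V_l\in(y/2,y],\qquad F_y\le4\min(V_l/y,\ y/V_l). \tag{8}$$
If $j\ge i$ and $v_{l,j}\ge4y$, then (5) gives $\operatorname{Var}(\widehat V_l|\mathcal A_j)\le C4^{-i}v_{l,j}$, and so
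$$\mathbf E[F_y|\mathcal A_j]\le\frac C{4^iv_{l,j}}. \tag{9}$$
Since $\mathbf E[F_y|\mathcal A_{\sigma'}]\ge\frac14$ when $\sigma'$ is finite, we then have
$$v_{l,\sigma'}+4^{-\sigma'}\le Cy. \tag{10}$$

Fix $x,s,l$. By Lemma 2, the cost of the features in item 3, conditionally on $\mathcal A_s$, is at most
$$C\kappa x\sum_y4^iy\,\mathbf E[F_y|\mathcal A_s].$$
The terms with $4^iy\le128$ sum to at most $C$, by (8). For the other terms, $i=s$ and $v_{l,s}>7y$. By (9), they sum to at most $C\sum_{y<v_{l,s}}y/v_{l,s}\le C$.

The total cost for one example is therefore at most
$$\mathbf E\sum_x\big(x^24^{\sigma_x}+Ck\kappa x\,I(\sigma_x<\infty)\big)\le Ck\kappa\,\mathbf EX .$$
Hence $\Sigma\le Ck\kappa M$. We keep only the finitely many features used in Step 3.

*Step 3: $\mathbf E(G(t)-G(t'))^2\ge c\|\mathbf X(t)-\mathbf X(t')\|^2$ for all fixed $t,t'$.* Different examples use independent Gaussians, so we consider one example. Assume $X(t)>X(t')$. Choose $x$ with $X(t)\in(x/2,x]$, and put $s=\sigma_x(t)$.

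If $\mathcal A_s$ separates $t$ from $t'$, item 1 contributes at least $x^2\ge(X(t)-X(t'))^2$.

Otherwise $\sigma_x(t')=s$. By (4), there is an $l$ with
$$(X(t)-X(t'))^2\le32\kappa x\big(\sqrt{V_l(t)}-\sqrt{V_l(t')}\big)^2 .$$
Exchange $t$ and $t'$ if needed so that $V_l(t)>V_l(t')$, and choose $y$ with $V_l(t)\in(y/2,y]$. The last square is at most
$$\min\{y,\ 2(V_l(t)-V_l(t'))^2/y\}.$$

If $y\ge(v_{l,s}+4^{-s})/8$, item 2 gives the required contribution. If not, item 3 applies, and $\sigma'(t)$ is finite by (8). When the partition at this stage separates $t$ from $t'$, the constant feature contributes $\kappa xy$. When it does not, (10) shows that the linear feature contributes at least $c\kappa x(V_l(t)-V_l(t'))^2/y$. This proves Step 3.

Comparison now gives $\mathbf E\langle g,\mathbf X(t)\rangle\le C\,\mathcal W(G)\le C\sqrt{k\kappa KM}$. ∎

**From Gaussian Averages to Samples.** Let $S$ have an arbitrary law $Q$, and let $\rho_S$ be any choice of posterior. Put
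$$\widehat R=\mathbf E_QR_S^\phi(\rho_S),\qquad R=\mathbf E_QR_P^\phi(\rho_S),$$
$$\mathcal I=\kappa\Lambda\,\mathbf E_Q\mathrm{KL}(\rho_S\|\pi)+\mathrm{KL}(Q\|P^m)+1 .$$

**Lemma 5.** *We have $m\,\mathrm{pl}(\widehat R\|R)\le C\,\mathcal I$.*

*Proof.* Assume $\mathcal I<\infty$. We use a shadow sample, as in [17]. In an $m\times N$ array, place $z_i$ at a uniformly chosen position $t_i$ of row $i$, and fill the other positions with independent draws from $P$.

Given the array, $t=(t_1,\dots,t_m)$ has a law $\mu$ with finite support, and $t$ determines the posterior. The preceding lemmas thus apply conditionally on the array. Let $\Delta$ be the relative entropy of $\mu$ with respect to the uniform law. By the chain rule, its average over the array is at most $\mathrm{KL}(Q\|P^m)$.

First take $N=2$, and identify $t$ with a vector of signs. Let $g$ have these signs, and independent moduli distributed as those of a standard Gaussian. Its relative entropy with respect to the standard Gaussian law is $\Delta$, so we can transport it to a standard Gaussian $\tilde g$. For either column of the array, we have $\mathbf E\|\mathbf X\|^2\le M$, and so Lemma 4 gives
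$$\sqrt{2/\pi}\,|\mathbf E\langle t,\mathbf X\rangle|\le|\mathbf E\langle\tilde g,\mathbf X\rangle|+\sqrt{2\Delta M}\le C\sqrt{(\kappa\Lambda K+\Delta)M}+C .$$
Subtracting the two columns and averaging over the array yields
$$m|\widehat R-R|\le C\sqrt{m(\widehat R+R)\,\mathcal I}+C.$$
Hence $m(\widehat R-R)^2\le C(\widehat R+R)\,\mathcal I$. This proves the lemma when $\widehat R\le C_0R$, for any fixed $C_0$.

For the remaining case, take $N$ large. Let $M$ be the conditional expected loss summed over all $mN$ entries. Its average over the array is $m\widehat R+(N-1)mR$.

Fix an integer $r\ge0$, and let $E_x$ be the set of entries with $\sigma_x\le j(x)+r$. At each entry, $X\le\sum_xx\,I(\sigma_x<\infty)$. By Lemma 3, the terms with $\sigma_x>j(x)+r$ have total expectation at most $C4^{-r}M$. The same lemma gives $\sum_xx\,\mathbf E|E_x|\le CM$.

The set $E_x$ is $\mathcal A_{j(x)+r}$-measurable. For a fixed set $E$ and uniform $t$, we have $\mathbf E\,N^{\#\{i:(i,t_i)\in E\}}\le e^{|E|}$. Change of measure on each atom therefore gives
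$$\ln N\cdot\mathbf E\,\#\{i:(i,t_i)\in E_x\}\le H_{j(x)+r}+\Delta+\mathbf E|E_x| .$$
By Lemma 1, $\sum_xxH_{j(x)+r}\le C4^r\lambda K$. Multiplying by $x$, summing over $x$ and averaging over the array, we obtain
$$m\widehat R\le\frac{C4^r\,\mathcal I}{\ln N}+C\Big(\frac1{\ln N}+4^{-r}\Big)\,m(\widehat R+NR).$$
For suitable absolute constants $r$ and $N_0$, it follows that
$$m\widehat R\le\frac{C\,\mathcal I}{\ln N}+NmR\qquad\text{for all }N\ge N_0 .$$
If $R=0$, letting $N\to\infty$ gives $\widehat R=0$. If $\widehat R>C_0R>0$ with $C_0$ large, take $N=\lfloor\widehat R/(2R)\rfloor$. Then $m\,\mathrm{pl}(\widehat R\|R)\le m\widehat R\ln(\widehat R/R)\le C\,\mathcal I$. ∎

**Proof of Theorem 2.** Let $C_1$ be the constant of Lemma 5, and fix $\theta\in\mathbb R$ and $u>0$. We abbreviate the two risks by $R_S$ and $R_P$. With probability at least $1-e^{-u}$, every $\rho$ satisfies
$$m\big[\theta R_S-(e^\theta-1)R_P\big]\le C_1\big[\kappa\Lambda\,\mathrm{KL}(\rho\|\pi)+u+1\big]. \tag{11}$$
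Otherwise, let $Q$ be $P^m$ conditioned on failure, and let $\rho_S$ be a violating posterior. Then $\mathrm{KL}(Q\|P^m)<u$, and averaging the violation contradicts Lemma 5.

Take $u=\ln(Cm/\delta)$. By a union bound, the following inequalities hold together with probability at least $1-\delta$:

- Inequality (11) for $\theta=\pm2^{-s}$, for all integers $0\le s\le\log_2(2m)$.
- Inequality (11) for $\theta=2^s$ and $u+s$ in place of $u$, for all integers $s\ge1$. We apply it both to $\phi$ and to $\min(s\phi,1)$, which satisfies (3) with constant $s\kappa$.

Fix $\rho$ with finite divergence. The case $R_P=R_S=0$ is trivial, and $R_P=0<R_S$ is excluded by letting $s\to\infty$. Otherwise, put $\theta^*=\ln(R_S/R_P)$ and $\Psi=m\,\mathrm{pl}(R_S\|R_P)$. By concavity, the left side of (11) is at least $\Psi/2$ for every $\theta$ between $\theta^*/2$ and $\theta^*$. We distinguish four cases.

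- If $|\theta^*|\le1/m$, then $\Psi\le C$.
- If $1/m<|\theta^*|\le2$, the first family contains a suitable $\theta$.
- If $\theta^*<-2$, the choice $\theta=-1$ makes the left side at least $mR_P/3\ge\Psi/3$.
- Suppose $2^s\le\theta^*<2^{s+1}$ with $s\ge1$. If $mR_S\le1/s$, truncating $\phi$ at $1/s$ changes no value on the sample. Dividing the truncated inequality by $s$ gives $\Psi/2\le C_1[\kappa\Lambda\,\mathrm{KL}(\rho\|\pi)+u+2]$. If $mR_S>1/s$, then $\Psi\ge(2^s-1)/s$. The extra term $C_1s$ in the untruncated inequality is then at most $\Psi/4+C$, and can be absorbed.

In every case, $\Psi\le C[\kappa\Lambda\,\mathrm{KL}(\rho\|\pi)+\ln(2m/\delta)]$. ∎

Two questions remain open. The first is the factor $\ln\ln m$ for $\ln m<k<\ln^2m$, where we expect Theorem 4 to give the right order. The second concerns the constants. Ours are large, and they would have to be reduced substantially before Theorem 2 could serve as a numerical certificate for a DA algorithm.

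### References

[1] P. Germain, A. Habrard, F. Laviolette, and E. Morvant. PAC-Bayesian learning and domain adaptation. arXiv:1212.2340, 2012.

[2] M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3, 2002.

[3] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *NIPS 19*, 2007.

[4] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16, 2015.

[5] R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5), 1998.

[6] K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

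[7] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *SODA*, 2016.

[8] W. Burstein, A. Iosevich, and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

[9] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS 15*, 2002.

[10] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

[11] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inf. Theory*, 65(5), 2019.

[12] D. Strouse and D. Schwab. The deterministic information bottleneck. *Neural Computation*, 29(6), 2017.

[13] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

[14] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

[15] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

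[16] R. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 128, 2000.

[17] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.
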